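# Exact asymptotics of the minimax risk for piecewise entire regression

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G05; Secondary 62G20, 62C20.

*Key words and phrases.* Minimax risk, band-limited functions, change points, prolate spheroidal wave functions, aggregation.

**Abstract**

A regression function observed in white noise consists of $M$ entire pieces of bandwidth $W$. The bandwidth, the break points and their number are unknown. Golubev showed that the risk $\sigma^2W/n$ is attainable if $M$ is fixed and $W/\log^3n\to\infty$. We find the exact asymptotics of the minimax risk for all $1\le W=o(n)$, with $M$ allowed to grow. The risk is equivalent to $\sigma^2W/n$ if and only if $W/(M\log n)\to\infty$. Above this threshold we obtain the second-order term, and at and below it the sharp constant. One adaptive estimator attains all these bounds.

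## 1 Introduction

The smoother a regression function is between its jumps, the more the jumps matter. We determine their exact cost for band-limited functions. The observations are

$$\mathrm dX_n(t)=f(t)\,\mathrm dt+\frac{\sigma}{\sqrt n}\,\mathrm dw(t),\qquad t\in[0,1],\tag{1}$$

with $w$ a standard Wiener process. Let $\mathcal F^0(W,P)$ consist of the real functions $\int_{-\pi W}^{\pi W}e^{\mathrm it\xi}g(\xi)\,\mathrm d\xi$ with $\int|g|^2\le P$. We write $f\in\mathcal F^M(W,P)$ if $[0,1]$ splits into $M$ intervals on each of which $f$ agrees with a member of $\mathcal F^0(W,P)$. The intervals may be arbitrarily short. With $\|\cdot\|$ the norm of $\mathbf L_2[0,1]$, the minimax risk is

$$r_n=\inf_{\tilde f}\sup_{f\in\mathcal F^M(W,P)}\mathbf E_f\|\tilde f-f\|^2 .$$

Throughout, $P$ and $\sigma$ are fixed, while $W=W_n$ and $M=M_n$ may vary as $n\to\infty$.

For $M=1$, Golubev (1998) deduced from the theorem of Pinsker (1980) that $r_n\sim\sigma^2W/n$ if $W/(\log n\log W)\to\infty$. His main result allows jumps.

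**Theorem 1** (Golubev). *Let $M$ and $h>0$ be fixed and let $W/\log^3n\to\infty$. A hard thresholding wavelet estimator, tuned with the help of $W$ and $h$, has maximal risk at most $(1+2h)\sigma^2W/n$ over $\mathcal F^M(W,P)$ for all large $n$.*

This leaves open when the jumps are negligible, what they cost, and whether $W$ must be known. We show that $r_n\sim\sigma^2W/n$ exactly when

$$\frac{W}{M\log n}\to\infty,\tag{2}$$

and that in this case

$$r_n=\frac{\sigma^2}{n}\Big[W+(1+o(1))\frac{M\log n}{\pi^2}\log\frac{W}{M\log n}-(1+o(1))\frac{\sigma^2W^2}{2\pi PMn}\Big].$$

Both statements follow from one formula, which also holds when (2) fails. The formula reflects two competing uses of the break points. A single break point can separate two long pieces, and so create new boundary effects. A pair of break points can instead enclose a narrow spike that cannot be located. The least favourable functions use the more expensive combination.

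Several earlier results are close to ours. Oudshoorn (1998) proved that finitely many jumps do not change Pinsker's constant for Sobolev classes. Ibragimov (2001) studied rates for fixed classes of analytic functions on an interval. For step signals with $M$ pieces, Gao & Han & Zhang (2020) give the order of the risk: $n^{-1}\log\log n$ for $M=2$ and $n^{-1}M\log(en/M)$ for $M\ge3$.

The spectral information we need comes from Landau & Widom (1980) and Bonami & Karoui (2017). Lemma 2 below only puts it in a convenient form. For recent uniform eigenvalue counts see Kulikov & Dam Larsen (2026) and Azimifard (2026).

## 2 Main result

Let $K=K(\kappa)$ and $E=E(\kappa)$ be the complete elliptic integrals with modulus $\kappa\in(0,1)$. Let $\tilde K,\tilde E$ be those with modulus $\sqrt{1-\kappa^2}$, and put $B=\tilde K-\tilde E$. Define a function $G$ by $G(0)=0$ and

$$y=\frac{\kappa}{\pi B},\qquad G(y)=\frac{E-\kappa}{\pi B}.\tag{3}$$

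Put $D(x,T)=TG(x/T)$, $L=\log n$, $\Lambda=\log\frac{nW}{W+M}$ and

$$\Delta_n=\max_{0\le s\le(M-1)/2}\big\{D(W,(M-s)L)+2s\Lambda\big\},\qquad\Gamma_n=\frac{\sigma^2W^2}{2\pi PMn}.\tag{4}$$

The integer $s$ will be the number of spikes. We assume that, for some fixed $\gamma\in(0,1)$,

$$1\le W=o(n),\qquad 1\le M\le\min(n,\,n^\gamma W).\tag{5}$$

We now construct the estimator. It is convenient to estimate $\theta=\sqrt nf/\sigma$, which is observed in unit noise. Each piece of $\theta$ has norm at most $\rho$ in $\mathbf L_2(\mathbb R)$, where $\rho^2=2\pi Pn/\sigma^2$. Thus $\Gamma_n=W^2/(M\rho^2)$.

Let $\Psi_k^{I,V}$, $k\ge0$, be the orthonormal eigenfunctions of the kernel $\sin(\pi V(t-t'))/(\pi(t-t'))$ on an interval $I$, extended by zero. The eigenvalues $1>\lambda_0(x)>\lambda_1(x)>\dots$ depend only on $x=V|I|$, increase with $x$, and sum to $x$. By Slepian & Pollak (1961), the restrictions to $I$ of the functions in $(\sqrt n/\sigma)\mathcal F^0(V,P)$ form the ellipsoid

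$$\Big\{\sum_ka_k\Psi_k^{I,V}:\ \sum_ka_k^2/\lambda_k(x)\le\rho^2\Big\}.\tag{6}$$

Let $\Pi^{I,V}$ project on the eigenfunctions with $\lambda_k(x)>1/n$.

All functions used in the estimator lie in a nonrandom finite-dimensional space $H$. Let $Y$ be the projection of the data $(\sqrt n/\sigma)\,\mathrm dX_n$ on $H$. Take an independent standard Brownian bridge $\zeta$ in $H$ and put $Z_t=tY+\zeta_t$, $0\le t\le1$. Then $Z$ is a Brownian motion whose drift is the projection of $\theta$, and $Z_1=Y$.

Given positive weights $\nu(u)$ on a finite subset of $H$, define

$$\operatorname{Mix}(\nu;t_0,t_1)=\frac1{t_1-t_0}\int_{t_0}^{t_1}\bar u_t\,\mathrm dt,\qquad\bar u_t=\frac{\sum_uu\,\nu(u)e_t(u)}{\sum_u\nu(u)e_t(u)},\tag{7}$$

where $e_t(u)=\exp\{\langle u,Z_t-Z_{t_0}\rangle-(t-t_0)\|u\|^2/2\}$. Set $p=\lceil10\sqrt L\rceil$ and $\eta=L^{-1/4}$. The construction has three steps.

*i) Estimation in a small cell.* Let an interval $Q$ be divided by a grid into $N$ equal parts. For an interval $I\subset Q$ with ends on the grid, let $\mathcal S_I$ be the set of functions supported on $I$, of norm at most $n$, that are polynomials of degree less than $p$ on each side of some grid point. Fix a maximal subset $\mathcal U_I\subset\mathcal S_I$ with mutual distances at least 1. It is finite.

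Choose $r\ge0$ interior grid points, which split $Q$ into $I_0,\dots,I_r$, and choose $u_i\in\mathcal U_{I_i}$. Given a function $v$ on $Q$, assign to $u=\sum u_i$ the weight

$$\nu_v(u)=2^{-r-1}N^{-r}\prod_{i=0}^r\big(26+26\|u_i-v\mathbf 1_{I_i}\|\big)^{-5p}.\tag{8}$$

Weights of different representations of the same $u$ are added. We compute a pilot estimator and then recentre the weights at it:

$$\tilde\theta_Q=\operatorname{Mix}(\nu_0;0,\eta),\qquad\hat\theta_Q=\operatorname{Mix}(\nu_{\tilde\theta_Q};\eta,1-\eta).$$

*ii) Candidates.* A candidate is indexed by $\alpha=(V,J,\mathcal Q,i)$. Here $VL$, $J$ and $i$ are integers in $[1,n^2]$, and $\mathcal Q$ is a set of cells $[l/J,(l+1)/J)$, $0\le l<J$. Let $\Pi_\alpha$ be the sum of $\Pi^{I,V}$ over the components $I$ of the set left when these cells are removed from $[0,1)$. With $N=\lceil nV/J\rceil$ and $b_\alpha=e^{-i/L}$, put

$$\hat\theta_\alpha=(1-b_\alpha)\Pi_\alpha Y+\sum_{Q\in\mathcal Q}\hat\theta_Q.\tag{9}$$

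*iii) Aggregation.* Let $q_\alpha$ be probabilities proportional to $(VLJi)^{-2}2^{-|\mathcal Q|}\binom J{|\mathcal Q|}^{-1}$. Following Bellec (2018), let $\hat\theta$ be the convex combination $g=\sum\omega_\alpha\hat\theta_\alpha$ that minimizes

$$\|g-Y'\|^2+\sum_\alpha\omega_\alpha\Big[2(1-b_\alpha)\operatorname{rank}\Pi_\alpha+\tfrac12\|g-\hat\theta_\alpha\|^2+\frac{30}\eta\log\frac1{q_\alpha}\Big],$$

where $Y'=(Z_1-Z_{1-\eta})/\eta$. Our estimator is $f_n^*=(\sigma/\sqrt n)\,\mathbf E(\hat\theta\mid X_n)$. It does not depend on $W$, $M$, $P$ or $\gamma$.

**Theorem 2.** *Under (5), both $r_n$ and $\sup_{f\in\mathcal F^M(W,P)}\mathbf E_f\|f_n^*-f\|^2$ have the form*

$$\frac{\sigma^2}n\Big[W+\Delta_n-\Gamma_n+o(\Delta_n+\Gamma_n)\Big],\qquad n\to\infty.\tag{10}$$

**Corollary.** *Assume (5).*

- *$r_n\sim\sigma^2W/n$ if and only if (2) holds. In that case $\Delta_n\sim\pi^{-2}ML\log(W/(ML))$.*
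- *If $M$ is fixed and $W/\log n\to y\in(0,\infty)$, then*
$$r_n\sim\frac{\sigma^2\log n}n\Big[y+\max_{0\le s\le(M-1)/2}\Big\{(M-s)G\Big(\frac y{M-s}\Big)+2s\Big\}\Big].$$
*For $M\ge3$ this also holds with $y=0$.*
- *If $M\le2$ and $W=o(\log n)$, then $r_n\sim\sigma^2ML/(2n\log(L/W))$.*

The estimator $f_n^*$ is not meant for computation, and we do not claim that wavelet thresholding attains (10). Under (2), however, a much simpler rule is available.

Let $\beta$ consist of an integer $V\in[1,n]$ and a partition of $[0,1]$ into $r$ intervals with ends in $n^{-2}\mathbb Z$. Let $\Pi_\beta$ be the sum of $\Pi^{I,V}$ over these intervals. Let $\bar f_n$ be the average of $(\sigma/\sqrt n)\Pi_\beta Y$ with weights proportional to

$$n^{-3r}\exp\big(\|\Pi_\beta Y\|^2/4-\operatorname{rank}\Pi_\beta/2\big).$$

These weights factorize over the intervals. Given the numbers $\|\Pi^{I,V}Y\|$ and the ranks, the forward–backward recursion therefore finds the total weight of every pair $(I,V)$ in $O(n^5)$ operations.

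**Theorem 3.** *Under (2) and (5), the maximal risk of $\bar f_n$ over $\mathcal F^M(W,P)$ is at most $\sigma^2n^{-1}[W+(1+o(1))\Delta_n]$. In particular, $\bar f_n$ is asymptotically minimax.*

## 3 Proofs of Theorems 2 and 3

We take $n$ large. The positive constants $c,C$ depend at most on $P,\sigma,\gamma$, and $C_\delta$ may also depend on $\delta$. We begin with the function $G$.

**Lemma 1.** *The function $G$ is increasing and strictly concave on $[0,\infty)$, and*

$$G(y)\sim\frac1{2\log(1/y)}\quad(y\to0),\qquad G(y)\sim\frac{\log y}{\pi^2}\quad(y\to\infty).\tag{11}$$

*The function $D$ increases in both arguments, and for $a,a'>0$*

$$\sum_{i=1}^mD(x_i,T)\le D\Big(\sum_{i=1}^mx_i,mT\Big),\qquad\min(a,a')\le\frac{D(ax,a'T)}{D(x,T)}\le\max(a,a').\tag{12}$$

Proof. We have $\mathrm dE/\mathrm d\kappa=(E-K)/\kappa$ and $\mathrm dB/\mathrm d\kappa=-\tilde E/\kappa$. With Legendre's relation $E\tilde K+\tilde EK-K\tilde K=\pi/2$, these give

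$$\frac{\mathrm d}{\mathrm d\kappa}\frac\kappa B=\frac{\tilde K}{B^2},\qquad\frac{\mathrm d}{\mathrm d\kappa}\frac EB=\frac\pi{2\kappa B^2},\qquad\frac{\mathrm d}{\mathrm d\kappa}\frac\kappa E=\frac K{E^2}.\tag{13}$$

So $y$ increases with $\kappa$, and $1+G'(y)=\pi/(2\kappa\tilde K)$. The function $\kappa\tilde K=\int_0^{\pi/2}(\kappa^{-2}\cos^2\phi+\sin^2\phi)^{-1/2}\mathrm d\phi$ increases strictly to $\pi/2$. Hence $G'$ is positive and strictly decreasing.

As $\kappa\to0$, we have $B\sim\log(1/\kappa)$ and $E\to\pi/2$. As $\kappa\to1$,

$$B\sim\frac\pi4(1-\kappa^2),\qquad E-\kappa\sim\frac{1-\kappa^2}4\log\frac1{1-\kappa^2}.\tag{14}$$

Thus $y$ runs over $(0,\infty)$ and (11) holds. It follows that $D$ is concave, homogeneous of degree one and increasing in both arguments, which gives (12). □

The next lemma shows that $D$ counts the extra degrees of freedom due to the ends of an interval. Put $d(x,T)=\#\{k:\lambda_k(x)>e^{-T}\}$.

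**Lemma 2.** *For every $\delta\in(0,1)$, all $x>0$ and all $T\ge C_\delta$,*

$$|d(x,T)-x-D(x,T)|\le\delta D(x,T)+C_\delta.$$

Proof. For $0<x<k$ let $S_k(x)$ be the root $T$ of $x+D(x,T)=k$, and put $S_k(x)=0$ for $x\ge k$. By (3), for $x<k$ we have $S_k(x)=\pi kB/E$, evaluated at the root $\kappa_k=\kappa_k(x)$ of $\kappa/E(\kappa)=x/k$. By (13),

$$-S_k'(x)=\frac{\pi^2}{2\kappa_kK(\kappa_k)}.$$

We use two known results. By Landau & Widom (1980), for fixed $a\in(0,1)$ and $x\to\infty$,

$$\#\{k:\lambda_k(x)>a\}=x+\pi^{-2}\log\frac{1-a}a\,\log x+o(\log x).\tag{15}$$

For the second, let $\psi_k$ be the normalized prolate function on $[-1,1]$ with parameter $\pi x/2$. Let $\chi_k\ge k(k+1)$ be its Sturm–Liouville eigenvalue, and put $\kappa=\pi x/(2\sqrt{\chi_k})$. Bonami & Karoui (2017, formula (7) and Lemmas 1 and 2 of the arXiv version) give the following for $k\ge3$ and $x<k$:

- $(\log\lambda_k)'(x)=2\psi_k(1)^2/x$ and $\kappa_{k+1}(x)<\kappa<\kappa_k(x)$;
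- if $(1-\kappa^2)\sqrt{\chi_k}>4$, then $\psi_k(1)^2$ equals $\pi\sqrt{\chi_k}/(2K(\kappa))$ with relative error at most $C/((1-\kappa^2)\sqrt{\chi_k})$.

Put $z=k(1-\kappa^2)$. For $z>4$ we obtain

$$(\log\lambda_k)'(x)=\frac{\pi^2}{2\kappa K(\kappa)}\big(1+O(1/z)\big).\tag{16}$$

Let $x_0=k-A\log k$ and $0<x\le x_0$. Since $x>k\kappa/E$ and $E\ge1$, (14) yields

$$A\log k\le k(E-\kappa)\le Cz\log(ek/z)\le C\max(z,1)\log(ek).$$

So we can fix $A=A(\delta)$ such that $z>4$ and the relative error in (16) is at most $\delta$. As $\kappa K(\kappa)$ is increasing,

$$-(1-\delta)S_k'(x)\le(\log\lambda_k)'(x)\le-(1+\delta)S_{k+1}'(x),\qquad x\le x_0.$$

For $k\ge k_\delta$, we have $-\log\lambda_k(x_0)\le C_\delta$ by (15), and $S_k(x_0)\le2\pi^2A$ by (11). Integration from $x$ to $x_0$ gives

$$(1-\delta)S_k(x)-C_\delta\le-\log\lambda_k(x)\le(1+\delta)S_{k+1}(x)+C_\delta.$$

By monotonicity this also holds for $x>x_0$. Hence, with $T_\pm=(T\pm C_\delta)/(1\mp\delta)$,

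$$D(x,T_-)-k_\delta-2\le d(x,T)-x\le D(x,T_+)+k_\delta+1.$$

Apply (12) and rename $\delta$. □

The constant 2 in (4) comes from the following property of (7). It is a continuous-time form of the progressive mixture bound; see Catoni (2004) and, for the underlying Gaussian identity, George & Liang & Xu (2006).

**Lemma 3.** *If the total mass of $\nu$ is at most 1, then for every $u$ in its support*

$$\mathbf E\|\operatorname{Mix}(\nu;t_0,t_1)-\theta\|^2\le\|u-\theta\|^2+\frac2{t_1-t_0}\log\frac1{\nu(u)}.$$

Proof. Let $F_t$ be the denominator of $\bar u_t$ in (7). By Itô's formula, $\mathrm d\log F_t=\langle\bar u_t,\mathrm dZ_t\rangle-\frac12\|\bar u_t\|^2\mathrm dt$. Since $\bar u_t$ is bounded and $F_{t_0}\le1$,

$$\mathbf E\log F_{t_1}\le\frac12\int_{t_0}^{t_1}\big(\|\theta\|^2-\mathbf E\|\bar u_t-\theta\|^2\big)\,\mathrm dt.$$

Keeping one term of $F_{t_1}$ gives $\mathbf E\log F_{t_1}\ge\log\nu(u)+\frac12(t_1-t_0)(\|\theta\|^2-\|u-\theta\|^2)$. Compare the two bounds and apply Jensen's inequality. □

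An isolated break point is cheap, because the sets $\mathcal S_I$ have small local entropy in the sense of Le Cam (1973).

**Lemma 4.** *Let $N\le n$. Every ball of radius $R\ge1$ contains at most $(13R)^{4p}$ points of $\mathcal U_I$. Consequently $\nu_v$ has total mass at most 1 for every $v$.*

Proof. Fix a point $u_0\in\mathcal U_I$ of the ball, with break point $\tau_0$. For any such point $u$, with break point $\tau$, put $g=u-u_0$. Then $\|g\|\le2R$. Let $l$ be the distance from $\tau$ to the nearest of three points: $\tau_0$ and the two ends of $I$. Either $l=0$ or $|Q|/N\le l\le|Q|$.

Suppose $l>0$ and put $\varepsilon=(32pR)^{-2}$. The two polynomials of $g$ that meet at $\tau$ live on intervals of length at least $l$. By the Legendre expansion they are bounded there by $2Rp/\sqrt l$. By Markov's inequality for derivatives and Taylor's formula, within distance $\varepsilon l$ of $\tau$ both are bounded by

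$$e^{2p^2\varepsilon}\,2Rp/\sqrt l\le4Rp/\sqrt l.$$

Move $\tau$ by at most $\varepsilon l$, so that its distance to that nearest point becomes $(1+\varepsilon)^i|Q|/N$ for an integer $i\ge0$. This changes $g$ by at most $8Rp\sqrt\varepsilon=1/4$ in norm. If $l=0$, leave $g$ unchanged.

The modified functions have norms at most $3R$ and mutual distances at least $1/2$. They lie in at most $Cp^2R^2L$ linear spaces, one for each position of the new break point, each of dimension at most $3p$. Comparing volumes, their number is at most $Cp^2R^2L(13R)^{3p}\le(13R)^{4p}$.

Now group the points $u\in\mathcal U_I$ according to $2^i\le1+\|u-v\mathbf 1_I\|<2^{i+1}$. This gives

$$\sum_{u\in\mathcal U_I}(26+26\|u-v\mathbf 1_I\|)^{-5p}\le\sum_{i\ge0}(26\cdot2^i)^{-p}\le1.$$

There are at most $N^r$ choices of $r$ grid points, so the second claim follows from (8). □

Put $h=e^{-\sqrt L}/(W+M)$. By the Cauchy–Schwarz inequality, the $j$th derivative of any piece of $\theta$ is bounded on $\mathbb R$ by $\rho\sqrt W(\pi W)^j$. Hence, within distance $h$ of any point, the piece differs from its Taylor polynomial of degree $p-1$ at that point by at most

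$$\rho\sqrt W(\pi Wh)^p/p!\le Cn^{-9}.\tag{17}$$

The next lemma is the key step. It shows that within a cell only every second break point has to be paid for.

**Lemma 5.** *Let $V=\lceil WL\rceil/L$, $J=\lceil1/h\rceil$ and $N=\lceil nV/J\rceil$. If a cell $Q$ contains $j\ge1$ break points of $f\in\mathcal F^M(W,P)$, then*

$$\mathbf E\|\hat\theta_Q-\theta\mathbf 1_Q\|^2\le2\lfloor j/2\rfloor\Lambda+CjL^{3/4}.$$

Proof. By (5), $cL\le\Lambda\le L$. Also $\log N\le\Lambda$, and the grid has mesh at most $1/(nW)$.

Round the break points to the grid. This changes $\theta\mathbf 1_Q$ by at most $4j\rho^2/n\le Cj$ in squared norm. Then replace each piece by its Taylor polynomial. By (17), we obtain a piecewise polynomial $g$ with $\|g-\theta\mathbf 1_Q\|^2\le Cj$ and $\|g\|\le\rho+1\le n$.

Cut $Q$ at the second, fourth, sixth, … break points of $g$. There are $r\le\lfloor j/2\rfloor$ cuts, so $r+1\le j$. On each resulting interval $I_i$, the function $g$ has at most one break point, so it lies within distance 1 of some $u_i\in\mathcal U_{I_i}$. Therefore $u=\sum u_i$ satisfies $\|u-\theta\mathbf 1_Q\|^2\le Cj$. By (8) and the concavity of the logarithm,

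$$\log\frac1{\nu_v(u)}\le\lfloor j/2\rfloor\Lambda+Cpj\log\Big(2+\frac{\|u-v\|^2}j\Big).\tag{18}$$

All functions being mixed vanish outside $Q$, so Lemma 3 applies with $\theta\mathbf 1_Q$ in place of $\theta$. First take $v=0$. Since $\|u\|^2\le jn^2$, we get

$$\mathbf E\|\tilde\theta_Q-u\|^2\le Cj+C\eta^{-1}pjL\le CjL^2.$$

Next condition on $(Z_t)_{t\le\eta}$ and take $v=\tilde\theta_Q$. Lemma 3, (18) and Jensen's inequality give

$$\mathbf E\|\hat\theta_Q-\theta\mathbf 1_Q\|^2\le Cj+\frac2{1-2\eta}\big(\lfloor j/2\rfloor\Lambda+Cpj\log L\big).$$

The claim follows, because $\eta\Lambda$ and $p\log L$ are $O(L^{3/4})$. □

For the lower bound we need two priors. The second is a version of the sparse prior of Donoho & Johnstone & Hoch & Stern (1992).

**Lemma 6.** *Consider estimation of $a\in\mathbb R^k$ from $a+\xi$, $\xi\sim\mathcal N(0,\mathrm{Id})$, under squared loss.*

*(a) Some prior on the ball $\|a\|\le R$ has Bayes risk at least $k-(k^2+9k^{3/2})/R^2$.*

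*(b) Fix $\delta\in(0,1)$ and let $\tau^2=2(1-\delta)\log k$. The uniform prior on the $k$ coordinate vectors of length $\tau$ has Bayes risk at least $(1-o(1))\tau^2$ as $k\to\infty$.*

Proof. (a) Take the density proportional to $(1-\|a\|^2/R^2)_+^z$ with $z=1+\sqrt k$. Under it, $\|a\|^2/R^2$ has the law $\mathrm{Beta}(k/2,z+1)$. So the trace of its Fisher information is

$$\mathcal I=\frac{zk(k+2z)}{(z-1)R^2}\le\frac{k^2+9k^{3/2}}{R^2}.$$

By the van Trees inequality (Gill & Levit (1995)), the Bayes risk is at least $k^2/(k+\mathcal I)\ge k-\mathcal I$.

(b) By symmetry assume that the first vector is the true one. Its posterior probability $q$ is at most $e^{\tau^2+\tau\xi_1}/\sum_{i\ge2}e^{\tau\xi_i}$. The number of $i\ge2$ with $\xi_i>\tau$ is binomial with mean $k^{\delta-o(1)}$, so it exceeds $k^{\delta/2}$ with probability tending to one. On this event $q\le e^{\tau\xi_1}k^{-\delta/2}$. Thus $q\to0$ in probability. The loss of the posterior mean is at least $\tau^2(1-q)^2$. □

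Proof of Theorem 2. Fix $\delta\in(0,1/4)$ and put $\mu=M\log(e+W/M)$. We first check that

$$\mu L^{3/4}=o(\Delta_n).\tag{19}$$

If $W/M\ge L^2$, then $\Delta_n\ge MLG(\sqrt{W/M})\ge c\mu L$ by (11). If $W/M<L^2$, then $\mu\le CM\log L$. In that case $\Delta_n\ge2\lfloor(M-1)/2\rfloor\Lambda\ge cML$ for $M\ge3$, and $\Delta_n\ge MLG(1/(2L))\ge cML/\log L$ for $M\le2$. This proves (19).

*Upper bound.* We use Theorem 5.1 of Bellec (2018). It concerns finitely many affine estimators of a Gaussian mean, with noise variance $v^2$ and linear parts of operator norm at most 1. It states that the aggregate with prior $(q_\alpha)$ has risk at most the risk of any candidate $\alpha$ plus $60v^2\log(1/q_\alpha)$.

Condition on $(Z_t)_{t\le1-\eta}$. Then $Y'$ is Gaussian, with mean the projection of $\theta$ and covariance $\eta^{-1}\mathrm{Id}$. Since $Y=Z_{1-\eta}+\eta Y'$, each candidate (9) is affine in $Y'$ with linear part $\eta(1-b_\alpha)\Pi_\alpha$. Step iii) is Bellec's aggregate for this problem. Taking expectations and using Jensen's inequality, we get for every $\alpha$

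$$\frac n{\sigma^2}\mathbf E_f\|f_n^*-f\|^2\le\mathbf E\|\hat\theta_\alpha-\theta\|^2+\frac{60}\eta\log\frac1{q_\alpha}.\tag{20}$$

Given $f\in\mathcal F^M(W,P)$, take $V$ and $J$ as in Lemma 5. Let $\mathcal Q$ consist of the cells containing break points, and let $i=\lceil L\log(M\rho^2/W)\rceil\le3L^2$. Then

$$b:=b_\alpha=(1+o(1))\frac W{M\rho^2}\to0.$$

Since $\binom J{|\mathcal Q|}\le(eJ/M)^M$, we have $\log(1/q_\alpha)\le C\mu\sqrt L$. So the last term of (20) is at most $C\mu L^{3/4}$.

Let $j_Q$ be the number of break points in $Q$, and put $s=\sum_Q\lfloor j_Q/2\rfloor\le(M-1)/2$. By Lemma 5, the cells of $\mathcal Q$ contribute at most

$$2s\Lambda+CML^{3/4}\tag{21}$$

to the risk of $\hat\theta_\alpha$. Moreover, $|\mathcal Q|\le\sum_Q\lceil j_Q/2\rceil=M-1-s$. Hence the complement $U$ of these cells has at most $M-s$ components. By Lemma 2 and (12),

$$\operatorname{rank}\Pi_\alpha\le W+(1+2\delta)D(W,(M-s)L)+C_\delta M.$$

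On each component, $\theta$ lies in the ellipsoid (6). Hence $\|\theta\mathbf 1_U-\Pi_\alpha\theta\|^2\le M\rho^2/n\le CM$. Also $\|\theta\|^2\le M\rho^2$. The risk of $\hat\theta_\alpha$ on $U$ is therefore at most

$$b^2M\rho^2+(1-b)^2W+(1+2\delta)D(W,(M-s)L)+C_\delta M.\tag{22}$$

The first two terms sum to $W-(1+o(1))\Gamma_n$. By (19)–(22), uniformly in $f$,

$$\frac n{\sigma^2}\mathbf E_f\|f_n^*-f\|^2\le W+(1+2\delta+o(1))\Delta_n-(1+o(1))\Gamma_n.\tag{23}$$

*Lower bound.* If $W/M<L^2$, let $s$ attain the maximum in (4). Otherwise put $s=0$. Let $m=M-s$, so that $m\ge s+1$. In both cases

$$D(W,mL)+2s\Lambda=(1+o(1))\Delta_n,\qquad\frac{W^2}{m\rho^2}\le\Gamma_n+M.\tag{24}$$

Indeed, in the first case $W^2/(m\rho^2)\le2ML^4/\rho^2$. In the second, $0\le\Delta_n-D(W,ML)\le ML=o(\Delta_n)$.

Divide $[0,1]$ into $m$ intervals of equal length and $s$ gaps of length $h$, with the $i$th gap between the $i$th and $(i+1)$th intervals. Put $x=W(1-sh)/m$. Then $mx\ge W-M$ and $mx/W\to1$. We place independent priors on the intervals and on the gaps.

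On an interval $I$, consider two blocks of eigenfunctions $\Psi_k^{I,W}$: those with $\lambda_k>1-\delta$, and those with $L^6/n<\lambda_k\le1-\delta$. Let $d_1,d_2$ be their sizes. By (15), the identity $\sum\lambda_k=x$ and Lemma 2,

$$x-C_\delta L\le d_1\le\frac x{1-\delta},\qquad d_1+d_2=d(x,L-6\log L),\qquad d_2\le C_\delta L^2.$$

In the span of each block, keep only the functions whose entire extensions vanish to order $p$ at both ends of $I$. This costs at most $2p$ dimensions per block. It will prevent the long pieces from revealing the positions of the spikes.

On the two resulting orthogonal subspaces take independent priors from Lemma 6(a), with

$$R_1^2=(1-\delta)^2\rho^2,\qquad R_2^2=\delta\rho^2L^6/n.$$

The sum of the two components lies in (6), because $R_1^2/(1-\delta)+nR_2^2/L^6=\rho^2$. The Bayes risk on $I$ is at least

$$d_1+d_2-4p-\frac{d_1^2+9d_1^{3/2}}{R_1^2}-\frac{10d_2^2}{R_2^2}\ge d_1+d_2-4p-1-(1+C\delta)\frac{x^2}{\rho^2}.$$

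By Lemma 2, (12) and (24), the sum over the $m$ intervals is at least

$$W+(1-2\delta)D(W,mL)-(1+C\delta)\Gamma_n-C_\delta M\sqrt L.\tag{25}$$

Divide each gap into $k=\lfloor nWh/L^2\rfloor$ equal parts. Note that $\log k\sim\Lambda$. Choose one part uniformly at random, with centre $t_0$, and put on it the spike

$$a\,\frac{\sin(\pi W(t-t_0))}{\pi W(t-t_0)}.$$

Here $a>0$ is chosen so that the squared norm on this part is $2(1-\delta)\log k$. The quotient exceeds $1/2$ there, so $a^2\le8Lk/h$. The squared norm of the function on $\mathbb R$ is then $a^2/W\le8n/L\le\rho^2$, so the spike is an admissible piece.

Let $\theta^\circ$ consist of the components on the intervals and the spikes, and vanish on the rest of the gaps. These components are independent and lie in orthogonal subspaces, so their Bayes risks add. By Lemma 6(b), the gaps contribute at least $2s(1-2\delta)\Lambda$. By (19), (24) and (25), the Bayes risk for $\theta^\circ$ is at least

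$$W+(1-3\delta)\Delta_n-(1+C\delta)\Gamma_n.\tag{26}$$

The function $\theta^\circ$ may have too many pieces. Define $\theta$ by continuing each long piece analytically into the adjacent gaps, up to the spikes. Then $\theta$ has $m+s=M$ pieces, and $\sigma\theta/\sqrt n\in\mathcal F^M(W,P)$.

By the vanishing conditions and (17), $\|\theta-\theta^\circ\|\le Cn^{-9}$. The total variation distance between the two laws of the data obeys the same bound. Both functions lie in the ball of radius $\rho\sqrt M\le Cn$, so we may restrict attention to estimators with values in this ball. The two Bayes risks therefore differ by $O(n^{-7})$. Thus (26), up to $O(n^{-7})$, bounds $nr_n/\sigma^2$ from below. Since $\delta$ is arbitrary, this and (23) prove (10). □

Proof of the Corollary. Since $\Gamma_n=o(W)$, Theorem 2 gives $r_n\sim\sigma^2(W+\Delta_n)/n$. With $y_n=W/(ML)$, we have

$$MLG(y_n)\le\Delta_n\le ML(G(y_n)+1),$$

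and the first inequality is an equality for $M\le2$. By Lemma 1, $G(y)/y$ decreases from $\infty$ to $0$. Hence $\Delta_n=o(W)$ if and only if $y_n\to\infty$. The remaining claims follow from (4), (11) and the continuity of $G$. □

Proof of Theorem 3. The numbers $n^{-3r}$ sum over $\beta$ to at most 1. The oracle inequality of Leung & Barron (2006) for exponentially weighted projections then gives, for every $\beta$,

$$\frac n{\sigma^2}\mathbf E_f\|\bar f_n-f\|^2\le\|\theta-\Pi_\beta\theta\|^2+\operatorname{rank}\Pi_\beta+4\log n^{3r}.$$

Take $V=\lceil W\rceil$ and round the break points of $f$ to $n^{-2}\mathbb Z$, so that $r\le M$. Rounding changes $\theta$ by at most $4M\rho^2W/n^2\le CM$ in squared norm. By (6), the first term is therefore at most $CM$. By Lemma 2 and (12), the right-hand side is at most

$$W+(1+o(1))D(W,ML)+CML.$$

Under (2), $ML=o(D(W,ML))$ by (11). Since $D(W,ML)\le\Delta_n$, the theorem follows. □
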